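# A Short Convergence Proof for Model-free Learning of Risk-constrained LQR with Structured Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Kwon, Ye, Gupta, and Zhu for stochastic gradient descent with max-oracle (SGDmax) on the constrained linear quadratic regulator (LQR) with structured feedback. It rests on two observations. First, a sublevel set of the Moreau envelope contains the segment from each of its points to the corresponding proximal point, so derivative bounds on that set suffice. Second, leaving the set and missing stationarity both make the same nonnegative random variable large, so one Markov inequality controls both. Under the noise model of the original proof, we recover the whole parameter range with a better success probability. That model does not hold for the one-point gradient estimator, and a scalar example shows that the range must then be restricted. The same proof covers this estimator, for every batch size, under one explicit extra condition.

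## I. Introduction

The linear quadratic regulator (LQR) is a standard benchmark for policy gradient methods, with both exact gradients [2] and zero-order estimates [3], [4]. Its cost is finite only on the nonconvex set of stabilizing gains. A convergence proof must therefore confine the iterates while showing that they make progress.

Kwon, Ye, Gupta, and Zhu [1] studied this problem with a sparse gain and with quadratic constraints, such as the mean-variance risk of [5]. They apply gradient descent with max-oracle (GDmax) and its stochastic version (SGDmax) to the Lagrangian. Their main result [1, Thm. 2] states that SGDmax finds an $\epsilon$-stationary point (SP) with probability at least $0.9-4/\alpha-4/\sqrt{10\alpha}$, where $\alpha$ scales the stepsize. The method has since been used in power system control [6].

The only proof of this theorem that we know is the original one. It imports local perturbation bounds for the LQR cost [3], [4], together with Moreau envelope and descent lemmas stated for globally smooth minimax problems [7]. It then splits the failure event in two, treats one part by Markov's inequality and the other by a supermartingale maximal inequality, and balances the two bounds.

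Related analyses address other settings. Global weak convexity is assumed in [8]–[10]. For $\mathcal H_\infty$ control, [11] analyzes the deterministic subgradient method, while [12] confines a double-loop zero-order method using martingale concentration. For smooth, gradient-dominated costs, [13] divides the exit probability among noise, bias, and overly long steps.

Our goal is to prove the theorem directly. Two observations replace the machinery above.

1. The ball centered at the proximal point of $K$ and passing through $K$ lies in every sublevel set of the envelope that contains $K$. Hence the nonconvexity of that set is harmless. We need no LQR perturbation bounds and no control of the step length.
2. The stopped envelope value, plus the accumulated squared gradients, is large under either kind of failure. Hence we need no maximal inequality, union bound, or balancing.

The one-step comparison with the previous proximal point is due to Davis and Drusvyatskiy [8], and was adapted to max-oracles in [7], [9]. Stopping at a ten-fold sublevel set comes from [3], [4], and stopped Lyapunov functions are classical [14]. The smoothing identity for the one-point estimator is that of [15]. We prove what we use from these works, and rely otherwise on textbook analysis.

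One qualification concerns the statement itself. The proof in [1] treats the zero-order estimate as unbiased, with a variance that vanishes with the smoothing radius. Under that premise, Theorem 2(a) gives the full result. The one-point estimator actually used in [1] does not satisfy the premise, and some parameters allowed there fail with probability one. Theorem 2(b) gives the same conclusion for this estimator on an explicit subset of the allowed parameters.

Sec. II sets up the problem. Sec. III gives two lemmas and the deterministic theorem, and Sec. IV gives the main theorem. Sec. V contains the scalar example, and Sec. VI concludes. The proofs are in the Appendix.

**Notations:** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ is the operator norm. Derivatives are taken in the free entries of $K$. We write $[X,Y]$ for a segment, $\mathcal G_b$ for the closed $b$-neighborhood of a set $\mathcal G$ (with $\mathcal G_0=\mathcal G$), and $j\wedge\tau$ for $\min\{j,\tau\}$.

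## II. Problem Formulation

Consider the system $x_{t+1}=Ax_t+Bu_t+w_t$, where the noise is uncorrelated in time, with mean $\bar w$ and covariance $W$. The policy is $u_t=-Kx_t$. The gain lies in the $d$-dimensional linear space $\mathcal K$ of matrices with a given sparsity pattern. The problem is

$$\min_{K\in\mathcal K} f_0(K)\quad\text{s.t.}\quad f_i(K)\le c_i,\ \ i\in\mathcal I, \tag{1}$$

where $\mathcal I$ is finite and $f_i$ is the long-run average of $\mathbb E[x_t^\top Q_ix_t+u_t^\top R_iu_t]$, with $Q_i,R_i\succeq0$.

Let $\mathcal S\subset\mathcal K$ be the open set of gains for which $A_K:=A-BK$ is Schur stable. On $\mathcal S$,

$$f_i(K)=\operatorname{tr}\big[(Q_i+K^\top R_iK)(\Sigma_K+m_Km_K^\top)\big], \tag{2}$$

where $m_K=\bar w+A_Km_K$ and $\Sigma_K=W+A_K\Sigma_KA_K^\top$. These linear equations are nonsingular, so each $f_i$ is rational and smooth on $\mathcal S$. The mean-variance constraint of [5] adds a term linear in $m_K$, which preserves smoothness. The two theorems below use only this smoothness and $f_0\ge0$.

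## III. Primal Gradient Descent (GD) on a Sublevel Set

For $K\in\mathcal S$ and $\lambda\in\mathcal Y:=[0,\Lambda]^{|\mathcal I|}$, define

$$\mathcal L(K,\lambda):=f_0(K)+\sum_{i\in\mathcal I}\lambda_i[f_i(K)-c_i],\qquad \Phi(K):=\max_{\lambda\in\mathcal Y}\mathcal L(K,\lambda)\ge0,$$

and set $\Phi=+\infty$ outside $\mathcal S$. The max-oracle returns the maximizer $\lambda(K)$ with $\lambda_i(K)=\Lambda$ if $f_i(K)>c_i$, and $\lambda_i(K)=0$ otherwise. Starting from $K^0\in\mathcal S$, GDmax iterates

$$K^{j+1}=K^j-\eta\,s(K^j),\qquad s(K):=\nabla_K\mathcal L(K,\lambda)\big|_{\lambda=\lambda(K)}. \tag{3}$$

Stationarity is measured by the Moreau envelope

$$V(K):=\inf_{Y\in\mathcal K}\big\{\Phi(Y)+\ell\|K-Y\|^2\big\}, \tag{4}$$

which is finite and nonnegative on all of $\mathcal K$. An *$\epsilon$-SP* is a stabilizing gain with $\|\nabla V(K)\|\le\epsilon$. With $V_0:=V(K^0)$, the relevant sublevel sets are

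$$\mathcal G^0:=\{V\le V_0\},\qquad \mathcal G^1:=\{V\le10V_0\}.$$

We call the constants $L,\ell>0$ *valid on* a set $\mathcal N$ if $\mathcal N\subset\mathcal S$ and

$$\|\nabla_K\mathcal L(K,\lambda)\|\le L,\qquad \|\nabla_K^2\mathcal L(K,\lambda)\|_{\rm op}\le\ell\qquad\forall K\in\mathcal N,\ \lambda\in\mathcal Y. \tag{5}$$

In that case $\Phi$ is $L$-Lipschitz on every segment in $\mathcal N$.

Our $L$, $\ell$, and $V$ are the $L_0$, $\ell_0$, and $\Phi_{\mu_0}$ of [1]. The constants there are suprema of local Lipschitz and smoothness constants over the sublevel set, so they satisfy (5) on it.

**Lemma 1 (Proximal segment).** *Let $L,\ell$ be valid on a sublevel set $\mathcal G$ of $V$, and let $K\in\mathcal G$. Then (4) has a unique minimizer $P$, and $[P,K]\subset\mathcal G$. With $D:=K-P$, we have $\nabla V(K)=2\ell D$ and*

$$\Phi(K)-\Phi(P)\ge\tfrac32\ell\|D\|^2, \tag{6}$$

$$V(K+H)\le V(K)+2\ell\langle D,H\rangle+\ell\|H\|^2\qquad\forall H\in\mathcal K. \tag{7}$$

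Inequality (7) holds even if $K+H$ is not stabilizing, which is why long steps need no separate treatment. It leads to a single estimate for exact, noisy, and smoothed gradients.

**Lemma 2 (One step).** *Let $\mathcal G$ be a sublevel set of $V$, let $L,\ell$ be valid on $\mathcal G_b$ for some $b\ge0$, and fix $K\in\mathcal G$. Let $g\in\mathcal K$ be random, with $\mathbb E\|g-\mathbb Eg\|^2\le\sigma^2$ and $\mathbb Eg=\mathbb E\,s(X)$ for some random $X$ satisfying $\|X-K\|\le b$. Then, for every $\eta>0$,*

$$\mathbb E\,V(K-\eta g)\le V(K)-\frac\eta2\|\nabla V(K)\|^2+\eta e,\qquad e:=\eta\ell(L^2+\sigma^2)+4\ell Lb. \tag{8}$$

Both lemmas are proved in Appendix A. The case $b=\sigma=0$ yields the deterministic result [1, Thm. 1], as shown in Appendix B. The additional requirement in [1] that $\eta$ be below a local radius is not needed.

**Theorem 1.** *Let $L,\ell$ be valid on $\mathcal G^0$, and let $0<\eta\le\epsilon^2/(4\ell L^2)$. Then GDmax stays in $\mathcal G^0$ until it visits an $\epsilon$-SP, which takes at most $4V_0/(\eta\epsilon^2)$ iterations. For the largest stepsize, this is $16\ell L^2V_0/\epsilon^4$.*

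*Moreover, at the proximal point $P$ of this $\epsilon$-SP, some maximizer $\lambda^*$ of $\mathcal L(P,\cdot)$ satisfies $\|\nabla_K\mathcal L(P,\lambda^*)\|\le\epsilon$. Thus $(P,\lambda^*)$ is an $\epsilon$-stationary pair for the dual problem.*

The implementation in [1] halts if $\|s(K^j)\|\le\epsilon$. Should this happen first, $(K^j,\lambda(K^j))$ is already such a pair.

**Remark 1 (Existence of the constants).** The sublevel sets depend on $\ell$, which must in turn be valid on them. This circularity is noted in [1, Remark 1]. The theorems, here as in [1], take the constants as given. The following fact, proved in Appendix D, shows that they exist under the usual definiteness conditions.

**Proposition 1.** *If $Q_0,R_0,W\succ0$, then for every $K^0\in\mathcal S$ there are $L,\ell,\rho>0$ such that $L,\ell$ are valid on $\mathcal G^1_\rho$.*

## IV. Stochastic GD in the Model-free Setting

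SGDmax iterates $K^{j+1}=K^j-\eta g^j$, where $g^j$ is a gradient estimate with smoothing radius $r>0$ and batch size $M$. We consider two settings.

**(a) The noise model used in the proof of [1].** The constants are valid on $\mathcal G^1$. Whenever $K^j\in\mathcal G^1$, conditionally on the past, $g^j$ has mean $s(K^j)$ and variance at most $\ell^2r^2/M$.

**(b) The zero-order policy gradient (ZOPG) of [1, Algs. 2–3].** Here

$$g^j=\frac{d}{rM}\sum_{k=1}^M\Phi(K^j+rU_k)\,U_k, \tag{9}$$

with fresh independent $U_k$ uniform on the unit sphere of $\mathcal K$. The constants are valid on $\mathcal G^1_\rho$ for some $\rho\ge r$, so that they apply at the query points. This is the role of the radius $\rho_0$ in [1]. We write

$$\bar\Phi:=10V_0+\frac{L^2}{4\ell}+L\rho,$$

which will bound the queried costs.

As in [1], the number of iterations $J$ below is taken to be a positive integer. This can be arranged by decreasing $\eta$, unless $V_0=0$, in which case $K^0$ is already stationary.

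**Theorem 2.** *Given $\epsilon,\alpha>0$, let*

$$0<\eta\le\frac{\epsilon^2}{\alpha\ell(L^2+\ell^2r^2/M)},\qquad J=\frac{2\sqrt{10\alpha}\,V_0}{\eta\epsilon^2}. \tag{10}$$

*Assume either setting (a), or setting (b) together with*

$$4\ell Lr+\frac{\eta\ell d^2\bar\Phi^2}{r^2M}\le\frac{\epsilon^2}{\alpha}. \tag{11}$$

*Then the event*

$$K^0,\dots,K^J\in\mathcal G^1\qquad\text{and}\qquad\frac1J\sum_{j=0}^{J-1}\|\nabla V(K^j)\|^2<\epsilon^2 \tag{12}$$

*has probability at least*

$$1-\max\Big\{\frac1{10}+\frac4{\sqrt{10\alpha}},\ \frac4\alpha+\frac1{\sqrt{10\alpha}}\Big\}\ \ge\ 0.9-\frac4\alpha-\frac4{\sqrt{10\alpha}}. \tag{13}$$

*On this event, every iterate is stabilizing and at least one is an $\epsilon$-SP.*

The proof is in Appendix C. The average in (12) is the meaning of convergence in [1, App. B]. Neither proof singles out the last iterate.

**Remark 2 (Parameter range).** The conditions of [1, Thm. 2] are (10) and $r\le\min\{\rho,L\sqrt M/\ell\}$, so setting (a) covers all of them.

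In setting (b), those conditions and (11) can be met together for every $M\ge1$, by choosing first $r$ and then $\eta$ small enough. Alternatively, if $r\le\epsilon^2/(8\alpha\ell L)$ and $M\ge2d^2\bar\Phi^2/(rL)^2$, then (11) holds for every stepsize in (10). The rate $J=O(\epsilon^{-4})$ is therefore also attained with the actual estimator.

## V. A Scalar Test

We show that (11) cannot simply be dropped in setting (b). Take $A=0$, $B=Q_0=R_0=W=1$, $\bar w=0$, and no constraints. Then

$$\mathcal S=(-1,1),\qquad \Phi(K)=\frac{1+K^2}{1-K^2}\ge1.$$

Let $K^0=1/2$, and take $L,\ell,\rho$ from Proposition 1, so that necessarily $\rho<1/2$. Since $\Phi'(K^0)\ne0$, the point $K^0$ is not its own proximal point. By Lemma 1, we may fix $0<\epsilon<|V'(K^0)|$.

Fix any $\alpha>0$, any odd $M$, and any $0<\eta\le\epsilon^2/(2\alpha\ell L^2)$. Every $r\le\min\{\rho,L\sqrt M/\ell\}$ then meets the conditions of [1, Thm. 2].

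Here $U_k=\pm1$, so $|\sum_kU_k|\ge1$. Also $|\Phi(K^0+rU_k)-\Phi(K^0)|\le Lr$. Hence (9) gives

$$|g^0|\ge\frac1{rM}-L$$

for every outcome. For small $r$ this forces $\eta|g^0|\ge2$, so $|K^1|\ge3/2$. Thus, with probability one, $K^0$ is not an $\epsilon$-SP, $K^1$ is not stabilizing, and every query of the next iteration has infinite cost.

The reason is that the variance of (9) grows like $r^{-2}$ as $r\to0$, whereas model (a) has it decay like $r^2$.

## VI. Conclusions

The convergence of GDmax and SGDmax for constrained, structured LQR follows from a ball inclusion, a one-step estimate, and, in the stochastic case, one Markov inequality. The argument recovers the guarantee of [1] under its noise model, and supplies a parameter condition under which the guarantee holds for the one-point estimator. Since it uses only smoothness and nonnegativity of the cost, it applies unchanged to other smooth policy parameterizations that admit valid constants.

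## Appendix

### A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $F(Y):=\Phi(Y)+\ell\|K-Y\|^2$. Since $\Phi\ge0$, every minimizing sequence $\{Y_k\}$ of $F$ is bounded. Along a subsequence with limit $P$,

$$V(P)\le\Phi(Y_k)+\ell\|P-Y_k\|^2\le V(K)+o(1).$$

Thus $P\in\mathcal G\subset\mathcal S$, so $F$ is continuous at $P$, and $P$ is a minimizer.

For any minimizer $P$, we have the ball inclusion

$$\|X-P\|\le\|K-P\|\quad\Longrightarrow\quad V(X)\le\Phi(P)+\ell\|X-P\|^2\le V(K).$$

Hence $[P,K]\subset\mathcal G$. If $P'$ is also a minimizer, the two balls meet at $K$ and so cover the segment between their centers. Hence $[P,P']\subset\mathcal G$ too.

On any segment in $\mathcal G$, (5) shows that $F$ is a maximum of $\ell$-strongly convex functions, and is thus $\ell$-strongly convex. Since $P$ minimizes $F$,

$$F(Y)\ge F(P)+\tfrac\ell2\|Y-P\|^2\qquad\text{for }Y\in\{K,P'\}.$$

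The choice $Y=K$ gives (6), and $Y=P'$ gives $P'=P$. In particular, every minimizing sequence converges to $P$.

Next, expanding the square in (4) gives

$$V(K+H)=\inf_Y\big\{F(Y)+2\ell\langle K-Y,H\rangle\big\}+\ell\|H\|^2,$$

and the choice $Y=P$ gives (7). The gradient formula follows by Danskin's argument [16]. For $H\neq0$, let $Y_H$ attain this infimum to within $\ell\|H\|^2$, so that

$$V(K+H)\ge F(Y_H)+2\ell\langle K-Y_H,H\rangle.$$

Let $H\to0$. By (7) and $F(Y)\ge\ell\|K-Y\|^2$, the points $Y_H$ stay bounded and $F(Y_H)\to V(K)$. So $Y_H\to P$, and the right side is at least $V(K)+2\ell\langle D,H\rangle-o(\|H\|)$. Together with (7), this gives $\nabla V(K)=2\ell D$. ∎

**Proof of Lemma 2.** The segment $[X-D,X]$ is $[P,K]$ translated by a distance of at most $b$, so it lies in $\mathcal G_b$. Taylor's theorem along it gives

$$\Phi(X-D)\ge\mathcal L(X-D,\lambda(X))\ge\Phi(X)-\langle s(X),D\rangle-\tfrac\ell2\|D\|^2.$$

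Also $\Phi(X)\ge\Phi(K)-Lb$ and $\Phi(X-D)\le\Phi(P)+Lb$. With (6), these yield

$$\langle s(X),D\rangle\ge\ell\|D\|^2-2Lb.$$

Taking expectations gives the same lower bound for $\langle\mathbb Eg,D\rangle$. Moreover $\|\mathbb Eg\|\le L$, so $\mathbb E\|g\|^2\le L^2+\sigma^2$. Now (7) with $H=-\eta g$ gives

$$\mathbb E\,V(K-\eta g)\le V(K)-2\eta\ell^2\|D\|^2+4\eta\ell Lb+\eta^2\ell(L^2+\sigma^2).$$

This is (8), because $\nabla V(K)=2\ell D$. ∎

### B. Proof of Theorem 1

Apply Lemma 2 with $b=\sigma=0$, so that $e\le\epsilon^2/4$. If $K^j\in\mathcal G^0$ is not an $\epsilon$-SP, then

$$V(K^{j+1})\le V(K^j)-\eta\epsilon^2/4,$$

and so $K^{j+1}\in\mathcal G^0$. Since $V\ge0$, this can happen at most $4V_0/(\eta\epsilon^2)$ times in succession.

Now let $K$ be the $\epsilon$-SP reached and $P$ its proximal point. As $\mathcal L$ is affine in $\lambda$, the set

$$\mathcal C:=\{\nabla_K\mathcal L(P,\lambda):\lambda\text{ maximizes }\mathcal L(P,\cdot)\}$$

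is compact and convex. Also, $\Phi$ is a maximum over the finitely many vertices of $\mathcal Y$, so its derivative at $P$ in a direction $H$ is $\max_{G\in\mathcal C}\langle G,H\rangle$.

If $2\ell D\notin\mathcal C$, separation gives an $H$ for which this derivative is less than $2\ell\langle D,H\rangle$. Then $F$ decreases from $P$ along $H$, a contradiction. Hence $\nabla V(K)=2\ell D\in\mathcal C$, which provides $\lambda^*$. ∎

### C. Proof of Theorem 2

We first check that, given the past, (8) holds at each $K=K^j\in\mathcal G^1$ with $e\le2\epsilon^2/\alpha$.

In setting (a), take $b=0$ and $\sigma^2=\ell^2r^2/M$. Then (10) gives $e\le\epsilon^2/\alpha$.

In setting (b), let $X$ be uniform on the ball of radius $r$ about $K$. The function $\Phi$ is Lipschitz on this ball, so it is differentiable almost everywhere and the divergence theorem applies [17]. The ratio of surface area to volume is $d/r$. Therefore, as in [15],

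$$\mathbb Eg^j=\frac dr\,\mathbb E[\Phi(K+rU_1)U_1]=\mathbb E\,\nabla\Phi(X)=\mathbb E\,s(X).$$

The last equality holds because $\Phi-\mathcal L(\cdot,\lambda(X))$ is nonnegative and vanishes at $X$. Since $[P,K]\subset\mathcal G^1$, each query satisfies

$$0\le\Phi(K+rU_k)\le\Phi(P)+L\|D\|+Lr=V(K)-\ell\|D\|^2+L\|D\|+Lr\le\bar\Phi.$$

So Lemma 2 applies with $b=r$ and $\sigma^2=d^2\bar\Phi^2/(r^2M)$. Conditions (10) and (11) give $e\le2\epsilon^2/\alpha$.

In either setting, let $\tau$ be the first index with $K^\tau\notin\mathcal G^1$, with $\tau=\infty$ if there is none. Define

$$Z_j:=V(K^{j\wedge\tau})+\frac\eta2\sum_{i<j\wedge\tau}\|\nabla V(K^i)\|^2\ \ge0.$$

If $\tau\le j$, then $Z_{j+1}=Z_j$. Otherwise (8) applies at $K^j$. Thus $\mathbb EZ_{j+1}\le\mathbb EZ_j+2\eta\epsilon^2/\alpha$.

Write $a:=\sqrt{10\alpha}$, so that $J\eta\epsilon^2=2aV_0$. Summing over $j$ gives

$$\mathbb EZ_J\le V_0+\frac{4aV_0}{\alpha}=\Big(1+\frac{40}a\Big)V_0.$$

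Suppose that (12) fails. If $\tau\le J$, the first term of $Z_J$ exceeds $10V_0$. If $\tau>J$, the second term is at least $J\eta\epsilon^2/2=aV_0$. In both cases $Z_J\ge\min\{10,a\}V_0$, and Markov's inequality yields

$$\mathbb P\big(\text{(12) fails}\big)\le\frac{1+40/a}{\min\{10,a\}}=\max\Big\{\frac1{10}+\frac4a,\ \frac4\alpha+\frac1a\Big\}.$$

This is (13). ∎

### D. Proof of Proposition 1

We first recall why the sublevel sets of $\Phi$ are compact (cf. [2]). By (2) and $\Sigma_K\succeq W$,

$$\Phi(K)\ge\operatorname{tr}(Q_0\Sigma_K)+\operatorname{tr}(K^\top R_0KW),$$

so the pairs $(K,\Sigma_K)$ are bounded on any sublevel set. A limit $(K,\Sigma)$ of such pairs satisfies $\Sigma=W+A_K\Sigma A_K^\top$ and $\Sigma\succeq0$. If $v^*A_K=zv^*$ with $v\ne0$, then

$$(1-|z|^2)\,v^*\Sigma v=v^*Wv>0,$$

so $|z|<1$. Thus $K\in\mathcal S$, and by continuity $K$ belongs to the same sublevel set.

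Let $\mathcal T:=\{\Phi\le10\Phi(K^0)\}$, and choose $\rho>0$ with $\mathcal T_{2\rho}\subset\mathcal S$. By compactness, there are $L,\ell$ valid on $\mathcal T_{2\rho}$. Increase $\ell$ if necessary so that $\ell\rho^2\ge10\Phi(K^0)$, and define $V$ with this $\ell$.

For $K\in\mathcal G^1$, compactness of the sublevel sets provides a minimizer $P$ in (4), and

$$\Phi(P)+\ell\|K-P\|^2\le10V_0\le10\Phi(K^0).$$

Hence $P\in\mathcal T$ and $\|K-P\|\le\rho$. It follows that $\mathcal G^1_\rho\subset\mathcal T_{2\rho}$, where the constants are valid. ∎
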